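# Minimax estimation of a prevalence curve from randomly pooled specimens that can be tested only $r$ times

Claude

*Autonomous unpublished manuscript*

We study the estimation of a prevalence curve from $T$ pooled tests when pools are formed without regard to the covariate and each specimen can enter at most $r$ pools. Pools may overlap and may be chosen adaptively. The overall prevalence $\delta$ tends to zero and is taken as known, as are the covariate distribution and the error rates of the assay. The relative risk lies in a periodic Sobolev ball, specimens are plentiful, and there is no dilution. For an error-free assay we find the order of the minimax risk over all designs and estimators for every $r$, and its exact constant when $r\to\infty$. For $r\le\log(1/\delta)$, one test is worth of the order of $\delta^{1/r-1}/r$ individual diagnoses. For an assay that makes both kinds of error, there is a phase transition at $r=\log(1/\delta)/d$, where $d$ is a Kullback–Leibler divergence. We find the order of the risk below the transition, where a fixed $r$ gives only a bounded gain, and the exact constant above it. The exact constants assume that the number of specimens is at most polynomial in $T$.

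**Keywords:** group testing; nonparametric binary regression; minimax risk; Pinsker constant; retesting

**AMS Subject Classifications:** 62G08; 62C20; 62K05

## 1. Introduction

Since Dorfman (1943), laboratories have saved assays by testing mixtures of specimens. A specimen can only be divided into a limited number $r$ of aliquots, so it can take part in at most $r$ tests. Master pool testing has $r=1$. Dorfman's procedure, which retests the members of each positive pool, has $r=2$. Hierarchical and array procedures often need more.

Many studies also record a covariate $X$ and aim at the curve $p(x)=P[Y=1\mid X=x]$, where $Y$ is the disease status. Delaigle and Hall (2012) showed that pools with similar covariate values estimate $p$ very economically when the disease is rare. Such pools cannot always be formed. Delaigle and Meister (2011) and Wang, Zhou, and Kulasekera (2013) therefore built nonparametric estimators for randomly formed, disjoint pools. Retests were brought into parametric and single-index regression by Zhang, Bilder, and Tebbs (2013) and Wang et al. (2014), among others. These papers analyse given protocols. They leave open how much accuracy random pooling can deliver for a given number of tests, and how much each further aliquot adds.

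The limit on $r$ has been studied for a different task, that of identifying all $k$ positives among $N$ specimens with error-free tests. Following Gandikota et al. (2019), Tan and Scarlett (2020) showed that, for $r=o\{\log(N/k)\}$, the adaptive cost is $rk(N/k)^{1/r}$ up to a factor of about $e$. With no limit on $r$, the cost of identification is governed by Shannon capacity (Baldassini, Johnson, and Aldridge 2013; Scarlett 2019), and Bshouty and Haddad-Zaknoon (2023) treat the search for only some positives. These results give no lower bound for regression, where nobody has to be identified. We know of no earlier minimax bound for regression that accounts for the limit on $r$.

In this paper, we answer the question in the low prevalence setting $\delta=E\,p(X)\to0$, under the conditions in Appendix 1. With an error-free assay, disjoint random pools are no better in order than individual tests, whatever the estimator. A second aliquot makes a test worth of the order of $\delta^{-1/2}$ individual tests, and Dorfman's procedure attains this order. We obtain the order for every $r$ and the exact constant for $r\to\infty$. If the assay makes both kinds of error, a fixed $r$ gives only a bounded gain. The order of the optimal risk is then attained by following up a rare set of unusually strong results, until $r$ reaches an explicit multiple of $\log(1/\delta)$. Beyond that point we again obtain the exact constant. The main new tool is a deletion inequality (Lemma 3) that limits the evidence which any adaptive design can gather about any data-dependent set of individuals.

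Section 2 presents the estimator and the main results. Section 3 gives the optimal designs and some numerical values, and Section 4 is a short discussion. Conditions and proofs are collected in the appendices.

## 2. A weighted projection method

Let $(X_i,Y_i)$, $i=1,\dots,N$, be i.i.d., with $X_i$ uniform on $[0,1]$. A known continuous covariate distribution can be brought to this form, with smoothness and loss then measured on the percentile scale. Write $p=\delta g$ with $\int g=1$, and let the relative risk $g$ belong to the Sobolev ball $\mathcal G$ of Appendix 1, with smoothness $\beta$ and squared radius $Q$.

A *design* chooses pools $G_1,\dots,G_T\subset\{1,\dots,N\}$, possibly empty. Each pool may depend on earlier results and on external randomisation, but not on the covariates. Whatever the results, no individual may belong to more than $r$ pools. Let $U_t=1$ if $G_t$ contains a positive and $U_t=0$ otherwise. Given the statuses, the covariates and the past, the result $Z_t$ has law $W_{U_t}$, where $W_1=\mathrm{Bernoulli}(a)$, $W_0=\mathrm{Bernoulli}(b)$ and $0\le b<a\le1$. Thus $a$ is the sensitivity and $1-b$ the specificity. The analyst sees all pools, results and covariates. Our object is
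$$
\mathcal R=\inf_{\text{design},\,\hat p}\ \sup_{g\in\mathcal G}\ \delta^{-2}E\int_0^1(\hat p-p)^2 .
$$

For $K>0$ define
$$
D(K)=\left\{\frac{(\beta+1)(2\beta+1)QK}{2\beta(2\pi)^{2\beta}}\right\}^{1/(2\beta+1)},\qquad \psi(K)=\frac{2\beta}{\beta+1}\,\frac{D(K)}{K}.
$$
This is the asymptotic minimax risk for estimating a density from $K$ observations (Efroimovich and Pinsker 1982), and $g$ is the density of the covariate among positives. The statement $\mathcal R\sim\psi(\gamma T)$ therefore says that one test is worth $\gamma$ diagnosed cases, or $\gamma/\delta$ individuals diagnosed without error.

The estimator rests on the fact that the law of $(Y,Z)$ does not involve $g$. Let $e_k(x)=\exp(2\pi\sqrt{-1}\,kx)$ and $\theta_k=\int g\,e_{-k}$. Given $(Y,Z)$ the covariates are independent, with density $g$ for positives and $(1-\delta g)/(1-\delta)$ for negatives. Hence
$$
E\{e_{-k}(X_i)\mid Y,Z\}=\theta_k\,\frac{Y_i-\delta}{1-\delta},\qquad k\ne0. \tag{1}
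$$
Apply the same protocol independently to $J$ blocks of $M$ specimens. Give individual $i$ a weight $V_i\in[0,1]$ computed from the results of its block. For one block, put
$$
S=\sum_{i=1}^MV_i\,\frac{Y_i-\delta}{1-\delta},\qquad \mu=ES,
$$
and let $\nu$ be an upper bound for $\sum_{i\le M}EV_i^2$. With $D=D(J\mu^2/\nu)$, define
$$
\hat\theta_k=\frac1{J\mu}\sum_{i=1}^{JM}V_i\,e_{-k}(X_i),\qquad 
\hat p=\delta\Big\{1+\sum_{k\ne0}\big(1-|k/D|^\beta\big)_+\hat\theta_ke_k\Big\}. \tag{2}
$$
If the $T$ tests run out before all blocks are finished, set $\hat p=\delta$.

**Remark 1.** The counting bound of Tan and Scarlett (2020) uses the fact that $k$ positives make at most $rk$ tests positive. It does not apply here. A design may handle far more positives than it resolves, choose from the results which ones to pursue, and be content with partial evidence. In Lemma 3 we delete from the population exactly those positives on which the results cast suspicion. This changes the true status of at most $r$ pools for each deleted individual.

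Write $L=\log(1/\delta)$. Let $H$ be the binary entropy and $\mathrm{KL}(x,y)$ the divergence of $\mathrm{Bernoulli}(x)$ from $\mathrm{Bernoulli}(y)$, both in nats. Put
$$
d=\mathrm{KL}(a,b),\qquad I(\alpha)=H\{b+\alpha(a-b)\}-(1-\alpha)H(b)-\alpha H(a).
$$
The function $I$ is strictly concave, with $I(0)=0$ and $I'(0)=d\in(0,\infty]$. Its maximum $C=I(\alpha^*)$ is the capacity of the assay. The first theorem concerns error-free assays, and the next two concern the two sides of the transition.

**THEOREM 2.1.** *Let $a=1$ and $b=0$, and let $\gamma$ be the positive root of*
$$
\gamma L=H\{\min(r\gamma,1/2)\}.
$$
*Under conditions 1–2, $\mathcal R\asymp\psi(\gamma T)$. If also $r\to\infty$ and condition 3 holds, then $\mathcal R\sim\psi(\gamma T)$.*

For a sequence of results $z_1,z_2,\dots$, let $\Lambda_k=\prod_{j\le k}W_1(z_j)/W_0(z_j)$. Write $P_u$ and $E_u$ when the results are i.i.d. with law $W_u$.

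**THEOREM 2.2.** *Let $0<b<a<1$ and $r/L\to\rho\in[0,1/d)$; bounded $r$ is allowed. Put*
$$
\gamma=E_1\min(1,\delta\Lambda_r).
$$
*Under conditions 1–2, $\mathcal R\asymp\psi(\gamma T)$.*

**THEOREM 2.3.** *Let $0\le b<a\le1$ and $r/L\to\rho\in(1/d,\infty]$. Let $\alpha_\rho$ be the largest $\alpha\in(0,\alpha^*]$ with $\alpha\le\rho I(\alpha)$, and put*
$$
\gamma=I(\alpha_\rho)/L .
$$
*Under conditions 1–3, $\mathcal R\sim\psi(\gamma T)$.*

In each theorem the upper bound is obtained with the estimator (2). To make $\gamma$ explicit when $0<b<a<1$, define
$$
\chi=\frac{a^2}b+\frac{(1-a)^2}{1-b},\qquad a_2=\frac{a^2}{b\chi},\qquad \lambda(x)=x\log\frac ab+(1-x)\log\frac{1-a}{1-b}.
$$

**COROLLARY 2.4.**

1. *In Theorem 2.1, $\gamma\asymp\delta^{1/r}/r$ for $r\le L$. If $r\to\infty$ and $r=o(L)$, then $\gamma\sim e\,\delta^{1/r}/r$.*
2. *In Theorem 2.2, $\gamma\sim\delta\chi^r$ if $\rho<1/\lambda(a_2)$. Otherwise $\gamma=\delta^{\rho\,\mathrm{KL}(\varphi,a)+o(1)}$, where $\lambda(\varphi)=1/\rho$.*
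3. *In Theorem 2.3, $\gamma$ equals its unconstrained value $C/L$ if and only if $\rho\ge\alpha^*/C$.*

## 3. Designs and numerical studies

This section describes the block protocols and evaluates the thresholds for some assays.

### 3.1. Design and bandwidth selection

Once a protocol is chosen, the cut-off $D$ in (2) is determined by $J$, $\mu$ and $\nu$. We use three protocols, whose parameters are fixed in the proofs.

*Protocol A (Theorem 2.1).* Test the whole block once. If it is positive, run $t$ more tests. Each specimen is assigned its own binary word of length $t$, and enters the tests in which that word has a one. All words have the same number of ones. If the results equal a specimen's word, that specimen gets $V_i=1$. All other weights are zero. Words with a single one give Dorfman's procedure.

*Protocol B (Theorem 2.2).* Use $r$ nested partitions of the block into groups of geometrically decreasing size. Test a group only if the log-likelihood ratio accumulated by its ancestors has stayed near a line. The slope of the line exceeds the mean slope $d$ of a true positive, so most positives are abandoned early. The survivors receive the weight $\min(1,\delta\Lambda_r)$. Pruning of this kind is familiar from sequential decoding (Gallager 1968, chap. 6).

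*Protocol C (Theorem 2.3).* Test the whole block several times. If it appears positive, proceed as in Protocol A, but with the words of a channel code of bounded weight. The decoded specimen gets $V_i=1$. Without the weight constraint, this construction is due to Cai et al. (2017) and Scarlett (2019).

### 3.2. Numerical values

Table 1 evaluates the formulas of Section 2; it is not a simulation. The three middle thresholds are values of $r/\log(1/\delta)$. Below the first, the gain $\gamma/\delta$ grows like $\chi^r$. The second is the phase transition, and above the third the limit on $r$ costs nothing to first order. The constant $d$ is the capacity per unit cost (Verdú 1990) of the assay when each aliquot costs one unit.

**Table 1.** Constants for four assays.

| Sensitivity | Specificity | $\chi$ | $1/\lambda(a_2)$ | $1/d$ | $\alpha^*/C$ | $C$ |
|---|---|---|---|---|---|---|
| 1 | 1 | – | – | 0 | 0.721 | 0.693 |
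| 0.99 | 0.99 | 98.0 | 0.218 | 0.222 | 0.785 | 0.637 |
| 0.95 | 0.98 | 45.1 | 0.259 | 0.284 | 0.894 | 0.545 |
| 0.90 | 0.90 | 8.11 | 0.456 | 0.569 | 1.358 | 0.368 |

## 4. Discussion

At low prevalence, no estimator based on disjoint random pools can improve on the order attained by the same number of error-free individual tests. Retesting changes this, by an amount that depends sharply on the false positive rate.

Several cases remain open. We have the order but not the constant for bounded $r$ and below the transition. We have not treated $\rho=1/d$. Assays that make only one kind of error are covered only for $\rho>1/d$. Our lower bounds remain valid if $\delta$, the error rates or the covariate distribution are unknown, but our estimators use them. Finally, the protocols use pools whose size grows as $\delta\to0$, so it would be useful to allow for dilution.

## Appendix 1. Regularity conditions

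All limits are taken as $T\to\infty$, and $\delta$, $r$ and $N$ may depend on $T$.

1. The covariate is uniform on $[0,1]$. The class $\mathcal G$ consists of the 1-periodic functions $g\ge0$ with $\int_0^1g=1$, absolutely continuous $g^{(\beta-1)}$ and $\int_0^1(g^{(\beta)})^2\le Q$. The integer $\beta\ge1$ and the numbers $Q>0$, $a$ and $b$ are fixed. They are known, as is $\delta$.
2. $\delta\to0$, $N\ge T/\delta$ and $\gamma T\to\infty$, with $\gamma$ as in the theorem concerned.
3. $\log N=O(\log T)$.

The class $\mathcal G$ is uniformly bounded, so $\delta g\le1/2$ eventually. Condition 3 is used only for exact constants.

## Appendix 2. Notation

We write $x\sim y$ if $x/y\to1$, and $x\asymp y$ if $x/y$ stays bounded away from $0$ and $\infty$. The $L^2[0,1]$ norm is $\|\cdot\|$, and $\mathrm{MI}$ denotes mutual information. Inequalities are meant for all large $T$.

Take a non-randomised design, and let the $Y_i$ be independent with $P(Y_i=1)=s_i$. Put
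$$
\eta_i=P(Y_i=1\mid Z),\qquad \Upsilon=\sum_{i=1}^NE(\eta_i-s_i)^2 .
$$
Let $\Upsilon^*$ be the supremum of $\Upsilon$ over all such designs and all $s\in[\delta/2,2\delta]^N$. For these $s$, the odds $o_i=s_i/(1-s_i)$ are at most $4\delta$. We use the elementary inequalities
$$
\mathrm{KL}(\eta,s)\ge\frac{(\eta-s)^2}{2\max(\eta,s)},\qquad \mathrm{KL}(\eta,s)\ge\eta\log\frac{\eta}{es},\qquad H(\eta)\le\eta\log\frac e\eta. \tag{A1}
$$
Independence of the $Y_i$ and the chain rule give
$$
\sum_iE\,\mathrm{KL}(\eta_i,s_i)=\sum_i\mathrm{MI}(Y_i;Z)\le\mathrm{MI}(Y;Z)\le CT\le T. \tag{A2}
$$

## Appendix 3. Preliminary lemmas

The first two lemmas reduce the theorems to statements about designs. The third is the deletion inequality.

**LEMMA 1.** *Assume conditions 1–2. Suppose that a block protocol respects the limit $r$ and uses $M\le1/\delta$ specimens. Suppose that it always uses between $1$ and $O(1/\gamma)$ tests, with mean $\tau$. If $\mu>0$, $ES^2=O(\nu)$ and $\mu^2/(\nu\tau)\ge\{c-o(1)\}\gamma$ for a constant $c>0$, then $\mathcal R\le\{1+o(1)\}\psi(c\gamma T)$.*

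*Proof.* Fix $\varepsilon>0$ and take $J=\lfloor(1-\varepsilon)T/\tau\rfloor$. Then $J\to\infty$, $JM\le N$ and $K:=J\mu^2/\nu\ge\{(1-\varepsilon)c-o(1)\}\gamma T$. The number of tests needed to finish all blocks has mean at most $(1-\varepsilon)T$ and variance $O(T/\gamma)$. The budget is therefore exceeded with probability $O\{1/(\gamma T)\}=o\{\psi(\gamma T)\}$. The loss is bounded on that event, so we may ignore the budget.

By (1), $\hat\theta_k$ is unbiased. Conditioning on $(Y,Z)$ gives
$$
E|\hat\theta_k-\theta_k|^2\le\frac{\nu+|\theta_k|^2ES^2}{J\mu^2}=\frac{1+O(|\theta_k|^2)}K .
$$
Hence, uniformly over $\mathcal G$, the risk of (2) is at most
$$
\frac{Q}{(2\pi D)^{2\beta}}+\frac1K\Big\{\sum_k(1-|k/D|^\beta)_+^2+O(1)\Big\}
\sim\frac DK\,\frac{2\beta+4\beta^2}{(\beta+1)(2\beta+1)}=\psi(K).
$$
Let $\varepsilon\to0$. ∎

**LEMMA 2.** *Assume condition 1 and $\delta\to0$. Let $\Upsilon^*\le K$ and $K\to\infty$. Then $\mathcal R\ge c\,\psi(K)$ for some $c=c(\beta,Q)>0$. If also $T\log N=o\{KD(K)\}$, then $\mathcal R\ge\{1-o(1)\}\psi(K)$.*

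*Proof.* We shall bound Bayes risks, so we may condition on the randomisation of the design. Let $F_z(s)$ be the probability of the results $z$ when $P(Y_i=1)=s_i$, and omit those $z$ for which it vanishes. It is affine in each $s_i$ and nonnegative on $[0,1]^N$. Thus $|\partial_iF_z|\le F_z/s_i$ for $s_i\le1/2$.

All curves used below satisfy $\|g-1\|_\infty\to0$, uniformly. For such a curve put $s_j=p(X_j)$ and
$$
\Psi(u)=\sum_iE\sum_z\frac{(\partial_iF_z)^2}{F_z}\bigg|_{s_i=u}.
$$
Since $\eta_i-s_i=s_i(1-s_i)\partial_iF_Z/F_Z$, we have $\int p^2(1-p)^2\,\Psi\circ p=E\Upsilon\le K$. Multiplying $s_i$ by $1+o(1)$ multiplies $F_z$ by $1+o(1)$ and leaves $\partial_iF_z$ unchanged. Therefore
$$
\delta^2\Psi(u)\le\{1+o(1)\}K\qquad\text{for }\min p\le u\le\max p. \tag{A3}
$$

*The order.* As in Hadar et al. (2019), we compare with independence. The marginal laws of $X$ and $Z$ do not depend on $g$, and $X$ and $Z$ are independent when $g=1$. The divergence of the law of the data under $g$ from that under $1$ is thus
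$$
\mathrm{MI}(X;Z)\le\sum_i\mathrm{MI}\{X_i;Z\mid (X_j)_{j\ne i}\}\le\delta^2\|g-1\|^2\Psi(\delta)\le2K\|g-1\|^2 .
$$
The first inequality uses independence of the $X_i$. The second bounds each divergence by the $\chi^2$ divergence.

Let $\phi_k=\sqrt2\cos(2\pi kx)$ and $\phi_{-k}=\sqrt2\sin(2\pi kx)$ for $k\ge1$. Take $n=\lceil K^{1/(2\beta+1)}\rceil$ and $g_\omega=1+(c'/K)^{1/2}\sum_{k=1}^n\omega_k\phi_k$ for $\omega\in\{-1,1\}^n$. For a small constant $c'$ these curves lie in $\mathcal G$, and their divergences are at most $2c'n$. By the Varshamov–Gilbert bound, at least $2^{n/8}$ of them have pairwise squared distances at least $c'n/(2K)$. Fano's inequality (Tsybakov 2009, chap. 2) then gives a risk of at least a constant times $n/K\asymp\psi(K)$.

*Two bounds on the Fisher information.* The information at $g$ in a direction $h$ is
$$
\mathcal F(h)=\delta^2E\sum_z\Big\{\sum_ih(X_i)\partial_iF_z\Big\}^2\Big/F_z .
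$$
Let $R=\lceil\log_2(4N^2)\rceil$. We claim that
$$
\mathcal F(h)\le4T\|h\|^2\quad\text{for all }h, \tag{A4}
$$
$$
\mathcal F(h)\le\{1+o(1)\}K\|h\|^2\quad\text{if }\int hp^k=0\text{ for }k=0,\dots,R. \tag{A5}
$$

For (A4), enlarge the data as follows. Before each test, reveal the statuses of the members of the pool in index order, until its true status is known. At most $T$ positives are revealed, and each newly revealed pair $(X_i,Y_i)$ is independent of the past. By Wald's identity, the expected number of individuals revealed is at most $T/\delta$. The score of the enlarged data is the sum of $\delta h(X_i)\{Y_i-p(X_i)\}/[p(X_i)\{1-p(X_i)\}]$ over these individuals. This is a stopped martingale whose increments have variance at most $4\delta\|h\|^2$, which gives (A4).

For (A5), the terms $i=j$ in the expanded square contribute $\delta^2\int h^2\,\Psi\circ p$, which is controlled by (A3). For $i\ne j$, let $F_z^\circ$ be the value of $F_z$ at $s_i=\delta$, and put $y=(\delta-s_i)\partial_iF_z/F_z^\circ$. Then $|y|\le1/2$, $F_z=F^\circ_z(1-y)$ and
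$$
\frac{\partial_iF_z\,\partial_jF_z}{F_z}=\frac{\partial_iF_z\,\partial_jF_z}{F_z^\circ}\sum_{k<R}y^k+y^R\,\frac{\partial_iF_z\,\partial_jF_z}{F_z}.
$$
The first term is a polynomial of degree at most $R$ in $p(X_i)$, with coefficients free of $X_i$. It vanishes on integration against $h(X_i)$. The second is at most $4\delta^{-2}2^{-R}F_z$ in absolute value. All terms with $i\ne j$ therefore contribute at most $4N^22^{-R}\|h\|^2\le\|h\|^2$, and (A5) follows.

*The constant.* We follow Belitser and Levit (1995). Fix a small $\varepsilon>0$, write $D=D(K)$, and let $k$ range over $\varepsilon D\le|k|\le(1-\varepsilon)D$. Take
$$
g=1+\sum_k\vartheta_k\phi_k,\qquad \vartheta_k=\sigma_k\xi_k,\qquad \sigma_k^2=\{|D/k|^\beta-1\}/K .
$$
The $\xi_k$ are i.i.d. with a smooth symmetric density supported on a bounded interval, variance at most $1-\varepsilon$ and Fisher information at most $1+2\varepsilon$.

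On the support of this prior, $\|g-1\|_\infty=O(DK^{-1/2})=o(1)$ and $\|g-1\|^2=O(D/K)$. Also $\|g^{(\beta)}\|^2$ has mean at most $\{1-\varepsilon+o(1)\}Q$ and variance $O(1/D)$. So $g\in\mathcal G$ with probability tending to one. Projecting an estimator onto the convex support of the prior does not increase its loss there, and makes that loss $O(D/K)$. Hence $\mathcal R$ is at least the smallest Bayes risk minus $o(D/K)$.

Put $K'=(1+2\varepsilon)K$, and let $(\mathcal F_{kl})$ be the information matrix of $\vartheta$. By (A4) and (A5), all its eigenvalues are at most $4T$, and at most $R+1$ of them exceed $K'$. Thus it is bounded by $K'\mathrm{Id}+4T\Pi$ for a projection $\Pi$ of rank at most $R+1$. The van Trees inequality (Gill and Levit 1995) bounds the Bayes risk for $\vartheta_k$ below by
$$
\{E\mathcal F_{kk}+(1+2\varepsilon)\sigma_k^{-2}\}^{-1}\ge w_k-w_k^2(E\mathcal F_{kk}-K'),\qquad w_k=\frac{1-|k/D|^\beta}{K'},
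$$
where the inequality is the tangent bound for $1/x$. Summing over $k$, the Bayes risk is at least $\sum_kw_k-4T(R+1)/K^2$. The last term is $o(D/K)$ by assumption. Finally, $\sum_kw_k/\psi(K)\to1$ as $T\to\infty$ and then $\varepsilon\to0$. ∎

**LEMMA 3 (deletion inequality).** *In the setting of Appendix 2, let $\mathcal P$ be the set of positives. For $y>0$ put $\mathcal L=\{i:\eta_i>y\}$, $A=\mathcal P\cap\mathcal L$ and $B=\mathcal P\setminus A$. For every law $W$ on $\{0,1\}$ with full support,*
$$
E\sum_{i\in\mathcal L}\eta_i\log\frac{\eta_i}{4e\delta}\le E\sum_{t:\,G_t\cap B=\emptyset}\log\frac{W_{U_t}(Z_t)}{W(Z_t)}. \tag{A6}
$$

*Proof.* Let $\pi(\cdot)$ be the probability mass function of $\mathcal P$. On its support, the mass function of $(A,B,Z)$ is
$$
\pi(B)\prod_{i\in A}o_i\prod_tW_{U_t}(Z_t).
$$
Construct a second law in three steps. Draw $B$ from $\pi$. Run the design, drawing $Z_t$ from $W_1$ if $G_t$ meets $B$ and from $W$ otherwise. Then include each $i\in\mathcal L(Z)$ in $A$ independently with probability $\eta_i(Z)$. The functions $\eta_i$ may be defined arbitrarily at results that are impossible under the first law.

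The divergence of the first law from the second is nonnegative. The factors for $B$ and for the tests that meet $B$ cancel. Under the first law, $P(i\in A\mid Z)=\eta_i$ for $i\in\mathcal L$. Therefore
$$
0\le E\sum_{i\in\mathcal L}\{\eta_i\log o_i+H(\eta_i)\}+E\sum_{t:\,G_t\cap B=\emptyset}\log\frac{W_{U_t}(Z_t)}{W(Z_t)} .
$$
Now use $o_i\le4\delta$ and the last inequality in (A1). ∎

## Appendix 4. Proof of Theorem 2.1

By passing to subsequences, we may assume that $r$ is constant or that $r\to\infty$. Put $\alpha=\min(r\gamma,1/2)$. Write
$$
H(x)/x=\log(1/x)+c(x),\qquad c(x)=-(1-x)\log(1-x)/x .
$$
The function $c$ decreases from $1$ to $\log2$ on $(0,1/2]$. The equation for $\gamma$ gives
$$
\gamma=e^{c(\alpha)}\delta^{1/r}/r\ \text{ if }\alpha<1/2,\qquad \gamma=(\log2)/L\ \text{ if }\alpha=1/2, \tag{A7}
$$
and the first case occurs exactly when $r<L/(2\log2)$. In particular $\gamma\to0$, and $\gamma=\delta^{o(1)}$ if $r\to\infty$.

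*Lower bound for $r=1$.* The pools are disjoint, each is chosen independently of the statuses of its members, and the likelihood factorises over them. A pool $G$ with $q=\prod_{i\in G}(1-s_i)$ contributes
$$
\sum_{i\in G}\frac{s_i^2q}{1-q}\le2\delta\,\frac{P(G\text{ has exactly one positive})}{1-q}\le2\delta
$$
to $\Upsilon$. Hence $\Upsilon^*\le2\delta T$.

*Lower bound for $r\ge2$.* Let $y_0=4e\delta$, $y\ge y_0$ and $v=(y_0/y)^{1/r}$. Apply Lemma 3 with $W(1)=v/(1+v)$. Each term on the right of (A6) equals $\log(1+v)+U_t\log(1/v)$. A positive pool that misses $B$ meets $A$, and at most $r|A|$ pools meet $A$. Since $E|A|=E\sum_{\mathcal L}\eta_i$, we obtain
$$
\sum_iE\,\eta_i\log_+(\eta_i/y)\le\Phi(y):=T\log\{1+(y_0/y)^{1/r}\}. \tag{A8}
$$

Fix $y\in[y_0,1/e]$. We split the terms of $\Upsilon$ into three groups.

- Terms with $\eta_i\le e^2y_0$ contribute at most $2e^2y_0T$, by (A1) and (A2). For all other terms, $(\eta_i-s_i)^2\le\eta_i^2$.
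- For $u\in[ey,1]$ we have $u\le\log(u/y)/\log(1/y)$. This holds at both endpoints, and the right side is concave. By (A8), the remaining terms with $\eta_i>ey$ contribute at most $\Phi(y)/\log(1/y)$.
- Every other term has $\eta_i\in(e^{-j}y,e^{1-j}y]$ for some $j\ge0$ with $e^{-j-1}y>y_0$. By (A8) at $e^{-j-1}y$, the terms in this interval contribute at most $e^{1-j}y\,\Phi(e^{-j-1}y)\le e^{1-j}e^{(j+1)/2}y\,\Phi(y)$. The sum over $j$ is at most $12y\,\Phi(y)$.

Thus
$$
\Upsilon^*\le\Phi(y)\Big\{\frac1{\log(1/y)}+12y\Big\}+8e^3\delta T. \tag{A9}
$$
For constant $r$, the choice $y=1/e$ gives $\Upsilon^*=O(\delta^{1/r}T)=O(\gamma T)$.

For $r\to\infty$, take $v=\alpha/(1-\alpha)$ and $y=y_0v^{-r}$. Whether $\alpha<1/2$ or $\alpha=1/2$, the equation for $\gamma$ gives
$$
L-r\log(1/v)=\gamma^{-1}\log(1+v)\ge\min(r,L)\to\infty .
$$
Hence $\log(1/y)\sim\gamma^{-1}\log(1+v)$ and $y\to0$. Now (A9) gives $\Upsilon^*\le\{1+o(1)\}\gamma T$.

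Lemma 2 yields both lower bounds. Its extra hypothesis holds when $r\to\infty$, because conditions 2 and 3 give $L=O(\log T)$ and hence $\gamma=T^{o(1)}$.

*Upper bound.* Use Protocol A with $M\delta\to0$. The union of two distinct words of equal weight has larger weight. So a specimen receives weight one exactly when it is the only positive in its block. We may take $\nu=\mu\sim M\delta$, and then $ES^2=\nu$. Also $\tau\le1+tM\delta$, whence
$$
\frac{\mu^2}{\nu\tau}\ge\frac{1-o(1)}{(M\delta)^{-1}+t}. \tag{A10}
$$
For $r=1$, take $M=1$ and $t=0$. For constant $r\ge2$, take $M=\lceil\delta^{1/r-1}\rceil$, $t=(r-1)\lceil M^{1/(r-1)}\rceil$ and words of weight $r-1$. There are $\binom t{r-1}\ge M$ such words. In both cases the right side of (A10) is of order $\gamma$.

For $r\to\infty$, fix $\varepsilon\in(0,1)$ and set
$$
M=\lceil\gamma/(\varepsilon\delta)\rceil,\qquad k=\lceil\alpha/\gamma\rceil,\qquad t=\lceil(1+\varepsilon)k/\alpha\rceil-1 .
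$$
Use words of weight $k-1$. Then $k\le r$, $k\to\infty$ and $t\sim(1+\varepsilon)/\gamma$. The ratio $x=k/(t+1)$ satisfies $\gamma/3\le x\le\alpha/(1+\varepsilon)$. Since $c(\cdot)$ is decreasing,
$$
(t+1)H(x)=kH(x)/x\ge k\{H(\alpha)/\alpha+\log(1+\varepsilon)\}\ge L+k\log(1+\varepsilon).
$$
The standard bound $\binom nk\ge e^{nH(k/n)}/\sqrt{8k}$ now gives
$$
\binom t{k-1}=x\binom{t+1}k\ge\frac{\gamma(1+\varepsilon)^k}{3\delta\sqrt{8k}}\ge M,
$$
so there are enough words. The right side of (A10) is asymptotic to $\gamma/(1+2\varepsilon)$.

In all cases a block uses $O(1/\gamma)$ tests. Apply Lemma 1 and let $\varepsilon\to0$. ∎

## Appendix 5. Proof of Theorem 2.2

*Lower bound.* Fix $i$. Call a pool *clean* if it contains $i$ and no other positive, and let $\mathcal C_i$ be the event that a clean pool is ever tested. Generate the successive results of clean pools from a sequence $Z'_1,\dots,Z'_r$ that is i.i.d. with law $W_{Y_i}$ given $Y_i$. Generate all other results from independent noise.

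The event $\mathcal C_i$ is determined by the other statuses and this noise, so it is independent of $(Y_i,Z')$. Reveal the other statuses and the noise, and also reveal $Z'$ on $\mathcal C_i$. This determines $Z$. With $\eta'=P(Y_i=1\mid Z')\le\min(1,4\delta\Lambda_r)$, we get
$$
\mathrm{Var}\,\eta_i\le P(\mathcal C_i)\,E\eta'^2=P(\mathcal C_i)\,s_iE_1\eta'\le4\gamma\,P(Y_i=1,\mathcal C_i).
$$
On the last event, $i$ is the only positive in some tested pool. At most $T$ individuals have this property. Hence $\Upsilon^*\le4\gamma T$, and Lemma 2 applies.

*Upper bound.* We may again assume that $r$ is constant or that $r\to\infty$. If $r$ is constant, then $\gamma\asymp\delta$. Test each block of $M=\lfloor1/\delta\rfloor$ specimens once, and give all its members the result as their weight. Then $\tau=1$, $\mu\to(a-b)/e$ and $ES^2=O(1)$. Lemma 1 applies with $\nu=M$.

Let $r\to\infty$. We first locate the results that dominate $\gamma$. Let $P^*$ be the law on $\{0,1\}^r$ with density $\min(1,\delta\Lambda_r)/\gamma$ relative to $P_1$. By Stirling's formula, the sequences with a fraction $x$ of ones contribute
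$$
\delta\exp\big[r\{\min(\lambda(x),L/r)-\mathrm{KL}(x,a)\}+O(\log r)\big] \tag{A11}
$$
to $\gamma$. The expression in braces converges uniformly to the strictly concave function $\min\{\lambda(x),1/\rho\}-\mathrm{KL}(x,a)$. Its maximiser $\varphi$ is $a_2$ if $\lambda(a_2)\le1/\rho$, and solves $\lambda(\varphi)=1/\rho$ otherwise. As $\lambda(a)=d<1/\rho$, we have $a<\varphi\le a_2$. Under $P^*$, the fraction of ones tends to $\varphi$ in probability.

Put $\lambda=\lambda(\varphi)>0$, $\zeta=\mathrm{KL}(\varphi,a)>0$, $\kappa=\lambda+\zeta/2$ and $\varepsilon=\min(\zeta,\lambda)/8$. Let $\mathcal A_k$ be the set of sequences for which
$$
|\log\Lambda_j-\lambda j|\le\varepsilon j+c_0\qquad\text{for all }j\le k .
$$
Under $P^*$ the sequence is a uniform permutation given its sum. Apply Hoeffding's (1963) inequality for sampling without replacement at each $j$, and sum over $j$. This shows that $P^*(\mathcal A_r)\ge1/2$ for a large constant $c_0$.

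Since $a<\varphi\le a_2$, there is a $\theta\in(0,1]$ for which the law proportional to $W_1(W_1/W_0)^\theta$ is $\mathrm{Bernoulli}(\varphi)$. Then $E_1\Lambda_1^\theta=e^{\theta\lambda-\zeta}$. Markov's inequality and a change of measure give
$$
P_1(\mathcal A_k)\le e^{c_0-(\zeta-\varepsilon)k},\qquad P_0(\mathcal A_k)\le e^{c_0-(\lambda-\varepsilon)k}P_1(\mathcal A_k). \tag{A12}
$$

We now specify Protocol B. For $k=1,\dots,r$, let $m_k$ be the largest power of two not exceeding $\max(1,c_1e^{-\kappa k}/\delta)$, where $c_1\le1$ is a small constant. The block size is $M=m_1\asymp1/\delta$. At stage $k$, divide the block into consecutive groups of size $m_k$. Test a group if the results of its ancestors at stages $1,\dots,k-1$ form a sequence in $\mathcal A_{k-1}$. Each specimen is used at most $r$ times. Put $V_i=\min(1,\delta\Lambda_r)1_{\mathcal A_r}$, evaluated along the path of groups containing $i$.

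For the analysis, imagine that all groups are tested. Given $Y_i=1$, the path of $i$ has law $P_1$ and is independent of the other statuses. Given $Y_i=0$, consider the first $k$ stages. Let $j\le k$ be the last stage at which the group of $i$ contains a positive, with $j=0$ if there is none. A value $j\ge1$ has probability at most $(m_j-1)\delta\le c_1e^{-\kappa j}$. Given $j$, the path has density $\Lambda_j$ relative to $P_0$. On $\mathcal A_k$, its density given $Y_i=0$ is therefore at most
$$
1+\sum_{j\ge1}c_1e^{-\kappa j}e^{(\lambda+\varepsilon)j+c_0}\le2, \tag{A13}
$$
once $c_1$ is small enough.

There are at most $\min\{1/\delta,2e^{\kappa(k+1)}\}$ groups at stage $k+1$. Each is tested with probability at most $\delta P_1(\mathcal A_k)+2P_0(\mathcal A_k)$. By (A12), the expected number of tests at that stage is $O(e^{-\zeta k/4})$. Hence $\tau=O(1)$.

Let $\bar v=E_1V=\gamma P^*(\mathcal A_r)\in[\gamma/2,\gamma]$. Since $\Lambda_r\to\infty$ uniformly on $\mathcal A_r$, (A13) gives $E(V_i\mid Y_i=0)\le2E_1(V/\Lambda_r)=o(\bar v)$. It also gives $E(V_i^2\mid Y_i=0)\le2E_0(\delta\Lambda_rV)=2\delta\bar v$. Consequently
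$$
E\sum_iV_iY_i=M\delta\bar v,\qquad \delta E\sum_iV_i=o(\gamma),\qquad E\sum_iV_i^2\le\nu:=3M\delta\bar v\asymp\gamma .
$$
Moreover,
$$
E\Big(\sum_iV_iY_i\Big)^2\le\sum_{i,j}E\,V_iY_iY_j\le2M\delta\bar v,\qquad E\Big(\delta\sum_iV_i\Big)^2\le\delta^2M\nu\le\nu .
$$

Finally, abandon a block and set its weights to zero if it would need more than $c_2/\gamma$ tests. This has probability $O(\gamma/c_2)$ by Markov's inequality. By the Cauchy–Schwarz inequality, it lowers $E\sum_iV_iY_i$ by at most $M\delta\bar v/2$ when the constant $c_2$ is large. All the upper bounds above remain valid. Thus $\mu\asymp\nu\asymp\gamma$, $ES^2=O(\nu)$ and $\tau=O(1)$. Lemma 1 completes the proof. ∎

## Appendix 6. Proofs of Theorem 2.3 and Corollary 2.4

*Lower bound.* Take any sequence of designs and of vectors $s$. Fix $y\in(0,1)$, and define $\mathcal L$, $A$ and $B$ as in Lemma 3.

By (A1) and (A2), the terms of $\Upsilon$ with $\eta_i\le\sqrt\delta$ contribute at most $2\sqrt\delta\,T$. If $\sqrt\delta<\eta_i\le y$, then $\mathrm{KL}(\eta_i,s_i)\ge\eta_iL/3$, so these terms contribute at most $3yT/L$. The rest contribute at most $E\sum_{\mathcal L}\eta_i=E|A|$. Put $x=\limsup LE|A|/T$, and pass to a subsequence along which this is a limit. It suffices to prove that $x\le I(\alpha_\rho)$. Indeed, letting $y\to0$ then gives $\Upsilon^*\le\{1+o(1)\}\gamma T$, and Lemma 2 applies because $L=O(\log T)$.

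The second inequality in (A1), together with (A2), gives $x\le C$. This settles the case $\rho\ge\alpha^*/C$. Otherwise $\rho$ is finite, and $\alpha=\alpha_\rho<\alpha^*$ satisfies $\alpha=\rho I(\alpha)$.

Take $W=(1-\alpha)W_0+\alpha W_1$, and let $d_u$ be the divergence of $W_u$ from $W$. Then $d_1-d_0=I'(\alpha)>0$ and $d_0=I(\alpha)-\alpha I'(\alpha)\ge0$. The left side of (A6) is at least $\{L-O(1)\}E|A|$. The sum on the right runs over
$$
\mathcal T_0=\{t:U_t=0\}\quad\text{and}\quad\mathcal T_1=\{t:\emptyset\ne G_t\cap\mathcal P\subset A\}.
$$
Given $\mathcal P$, membership of $t$ in $\mathcal T_0$ is determined before test $t$. So $\mathcal T_0$ contributes $d_0E|\mathcal T_0|$. A term with $t\in\mathcal T_1$ equals $d_1+\Delta(Z_t-a)$ almost surely, for a finite constant $\Delta\ge0$; we take $\Delta=0$ if $a=1$. Since $|\mathcal T_0|+|\mathcal T_1|\le T$ and $|\mathcal T_1|\le r|A|$,
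$$
\{L-O(1)\}E|A|\le d_0T+I'(\alpha)\,rE|A|+\Delta\,E\sum_{t\in\mathcal T_1}(Z_t-a). \tag{A14}
$$

The set $\mathcal T_1$ depends on later results through $A$, so the last expectation need not vanish. We show that it is at most $o(T)$, using the entropy bound on selection bias of Russo and Zou (2016).

Fix an integer $m$. Call a pool *light* if it contains between $1$ and $m$ positives. At most $r|A|/m$ pools in $\mathcal T_1$ are not light. Label the positives $1,2,\dots$ in the order of their first appearance in a light pool, breaking ties by index. At most $mT$ labels are used. For a fixed set $\mathcal H\subset\{1,\dots,mT\}$, let $\Sigma(\mathcal H)$ be the sum of $Z_t-a$ over the light pools whose positives all have labels in $\mathcal H$.

Given $\mathcal P$, the inclusion of test $t$ in this sum is determined before its result. Hoeffding's lemma therefore gives $Ee^{\theta\Sigma(\mathcal H)}\le e^{\theta^2T/8}$ for $\theta>0$. Average this inequality with the probability weights $w(\mathcal H)=L^{-|\mathcal H|}(1-1/L)^{mT-|\mathcal H|}$. Keep only the term for the random set $\hat{\mathcal H}$ of labels of members of $A$. Jensen's inequality then gives
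$$
\theta E\Sigma(\hat{\mathcal H})\le\frac{\theta^2T}8+E\log\frac1{w(\hat{\mathcal H})}\le\frac{\theta^2T}8+E|A|\log L+\frac{2mT}L=\frac{\theta^2T}8+o(T).
$$
The light pools in $\mathcal T_1$ are exactly those counted in $\Sigma(\hat{\mathcal H})$. Hence
$$
\limsup\frac1TE\sum_{t\in\mathcal T_1}(Z_t-a)\le\frac\theta8+\frac{\rho C}m ,
$$
and the right side can be made arbitrarily small.

Dividing (A14) by $T$ now gives $x\le I(\alpha)+I'(\alpha)(\rho x-\alpha)$. Since $\alpha=\rho I(\alpha)$, this reads
$$
\{x-I(\alpha)\}\{1-\rho I'(\alpha)\}\le0 .
$$
Strict concavity gives $\rho I'(\alpha)<\rho I(\alpha)/\alpha=1$. Therefore $x\le I(\alpha)$, as required.

*Upper bound.* We use the coding theorem with an input constraint (Csiszár and Körner 2011, chap. 6). It states that, for $0<R'<I(\alpha)$ and all large $t$, there are at least $e^{tR'}$ binary words of length $t$, each with at most $\alpha t$ ones, whose maximal decoding error over the channel $(W_0,W_1)$ tends to zero.

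Fix $\alpha\in(0,\alpha_\rho)$, so that $\alpha<\rho I(\alpha)$. Fix $\varepsilon>0$ with $(1+\varepsilon)\alpha<\rho I(\alpha)$. In Protocol C take
$$
M=\lfloor L^{-1/4}/\delta\rfloor,\qquad \ell=\lceil L^{1/2}\rceil,\qquad t=\lceil(1+\varepsilon)L/I(\alpha)\rceil .
$$
Test the block $\ell$ times, and continue if the fraction of positive results exceeds $(a+b)/2$. Then apply a code with $M\le e^L$ words of length $t$. Each specimen is used at most $\ell+\alpha t\le r$ times.

By Hoeffding's inequality, the first stage errs with probability $o(M\delta)$. The block continues, and one specimen gets weight one, with probability $\nu\sim M\delta$. Given that the block has exactly one positive, that specimen is chosen with probability $1-o(1)$. Hence $\mu\sim M\delta$ and $ES^2\le\nu$. Also $\tau=\ell+t\nu\sim tM\delta$, so
$$
\frac{\mu^2}{\nu\tau}\sim\frac1t\sim\frac{I(\alpha)}{(1+\varepsilon)L}.
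$$
A block uses at most $\ell+t=O(1/\gamma)$ tests. Apply Lemma 1, and let $\varepsilon\to0$ and then $\alpha\uparrow\alpha_\rho$. ∎

*Proof of Corollary 2.4.* Part 1 follows from (A7), since $c(\alpha)\to1$ as $\alpha\to0$. For part 2, note that $E_1\Lambda_r=\chi^r$. Thus $\gamma/(\delta\chi^r)$ is the mean of $\min\{1,1/(\delta\Lambda_r)\}$ when the results are i.i.d. $\mathrm{Bernoulli}(a_2)$. If $\rho\lambda(a_2)<1$, this mean tends to one, by the law of large numbers when $r\to\infty$ and trivially when $r$ is bounded. The second assertion of part 2 follows from (A11). Part 3 is immediate from the definition of $\alpha_\rho$. ∎
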